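\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1.2in]{geometry}

\theoremstyle{plain}
\newtheorem{theo}{Theorem}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hy}{\hat{y}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\hV}{\widehat{V}_{IJ}}
\newcommand{\cP}{\mathcal{P}_\beta}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}

\title{The Price of Honesty in Random Forest Inference:\\ Sharp Subsample Thresholds for Smooth Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
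Confidence intervals from a subsampled random forest cover the regression function only if the subsample is large enough to make the bias negligible. Wager (2014) asked how this depends on smoothness. We find the smallest usable exponent $a$ for subsamples of size $s=n^a$. In our model the features are uniform on $[0,1]^d$, the labels are bounded with non-degenerate noise, and the first two conditional moments are $\beta$-H\"older with $\beta>2$. Coverage is averaged over the test point and required uniformly over the model. The threshold is $a=d/(2\beta'+d)$, where $\beta'=2$ for trees whose splits ignore the labels, $\beta'=\beta(d+4)/(2\beta+d)$ for honest trees, and $\beta'=\beta$ for unrestricted trees. Below the threshold, the worst-case coverage of infinitesimal jackknife intervals tends to zero, whatever the splitting rule or leaf size. Above it, we construct regular, fully grown trees whose intervals are asymptotically exact. Thus honest forests can pass the second-order barrier for local averaging without using negative weights. But when their trees are fully grown and axis-aligned, they miss the minimax rate by a polynomial factor, whereas the same kind of forest without honesty comes arbitrarily close to the minimax exponent.
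\end{abstract}

\section{Introduction}

A subsampled random forest \cite{breiman} averages a regression tree over subsets of size $s$ drawn from $n$ training examples $Z_i=(X_i,Y_i)$. Wager \cite{wager} showed that its prediction $\hy(x)$ is asymptotically normal, with a variance that the infinitesimal jackknife estimates consistently. The main requirement is that the trees be \emph{honest}: a label used for prediction must not also be used to choose the splits.

The resulting intervals cover $\E[\hy(x)]$, and have width roughly $\sqrt{s/n}$. We would like to make them short by taking $s$ small. However, small subsamples give biased trees, and at some point the intervals stop covering $\mu(x)=\E[Y\mid X=x]$. In a remark following his main theorem, Wager proposed relating the ratio of bias to standard error to the smoothness of $\mu$. Wager and Athey \cite{wagerathey} then gave a sufficient condition on $s$ for Lipschitz $\mu$. How far can this condition be relaxed if $\mu$ is smoother and we are free to design the best possible tree?

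We answer this question for uniform features and H\"older smoothness $\beta>2$. At most test points, and in the worst case over distributions, the smallest bias that a class $\cC$ of trees can achieve is $s^{-\beta_\cC/d}$, up to arbitrarily small powers of $s$. The effective smoothness $\beta_\cC$ depends on how the trees may use the labels:
\begin{equation}\label{eq:eff}
\beta_{\rm blind}=2
\quad<\quad
\beta_{\rm honest}=\frac{\beta\,(d+4)}{2\beta+d}
\quad<\quad
\beta_{\rm all}=\beta .
\end{equation}
Here label-blind trees ignore the labels when splitting, and the last class has no restriction. In each class, the critical subsample size for valid intervals is $n^{d/(2\beta_\cC+d)}$.

The middle exponent has a simple explanation. A local average over a distance $\delta=s^{-1/d}$ has a bias of order $\delta^2$, due to the curvature of $\mu$. An honest tree can cancel this bias by shifting its weight slightly along the gradient of $\mu$, provided that it knows the gradient. But the tree sees only $s$ examples, so it cannot resolve bumps of width $h=s^{-1/(2\beta+d)}$ and height $h^\beta$. Their curvature leaves a bias $\delta^2h^{\beta-2}=s^{-\beta_{\rm honest}/d}$, and averaging over many trees does not remove it. A tree that is not honest can also shift weight towards labels with positive or negative noise, and for this it needs no gradient.

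\subsection{Related Work}

The centered limit theorem of \cite{wagerathey} holds for every honest regular forest, and requires $s=n^a$ with $a$ above a constant that exceeds $d/(d+1)$. Particular forests do better. Arlot and Genuer \cite{arlot} showed that averaging random partitions can cancel first-order bias, and Mourtada, Ga\"iffas and Scornet \cite{mourtada} proved that Mondrian forests are minimax optimal away from the boundary for $\beta\le 2$. Forest methods that exploit more smoothness change the estimator and allow negative weights. Cattaneo, Klusowski and Underwood \cite{cku} obtain optimal rates and valid intervals from linear combinations of Mondrian forests, while Zhang, Ji and Bradic \cite{zhang} fit polynomials in the leaves. We keep the estimator of \cite{wager}, in which each tree returns a single training label, and change only the splits.

Existing lower bounds concern the variance of fully grown forests \cite{linjeon}, honest trees in additive models \cite{tan}, or the uniform error of greedy trees \cite{cky}. Hou and Fern\'andez-Lor\'ia \cite{hou} study when honesty helps or hurts causal forests. We are not aware of an earlier derivation of $\beta_{\rm honest}$, or of the resulting gap between the subsample sizes needed with and without honesty.

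Several of our ingredients are classical. The lower bounds for the two outer classes in \eqref{eq:eff} are versions of the saturation of positive linear operators \cite{devore} and of the nonparametric bias--variance trade-off \cite{derumigny,stone}. Our trees use randomly shifted grids as in \cite{arlot}, and favor the least-split coordinate as in \cite{zhang}. Cancelling bias through small, pilot-driven changes to a positive smoother is the idea behind variable bandwidths \cite{abramson} and data sharpening \cite{choi}. Our argument for normality and jackknife consistency is that of \cite{wager,wagerathey}.

\section{Coverage of Random Forest Intervals}

Fix $d\ge1$ and $\beta>2$, and let $k=\lceil\beta\rceil-1$. Let $\|f\|_\beta$ be the maximum of the supremum norms of the partial derivatives of $f$ of orders $0,\dots,k$ and the $(\beta-k)$-H\"older constants of those of order $k$. The model $\cP$ consists of all distributions $P$ such that $X$ is uniform on $[0,1]^d$, $|Y|\le1$, and
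\[
\|\mu\|_\beta\le1,\qquad \|\mu_2\|_\beta\le1,\qquad v:=\mu_2-\mu^2\ge 1/2,
\]
where $\mu_2(x)=\E[Y^2\mid X=x]$.

\subsection{The Intervals}

A \emph{base learner} is a symmetric function of $s$ examples of the form
\begin{equation}\label{eq:base}
T(x;Z_1,\dots,Z_s)=\sum_{i=1}^s W_iY_i,\qquad W_i\ge0,\qquad \sum_{i=1}^sW_i=1 .
\end{equation}
The weights may depend on $x$ and on all the examples. For a randomized tree, $T$ denotes the average over its auxiliary randomness. As in \cite{wager}, we ignore Monte Carlo error, so the forest $\hy(x)$ is the average of $T$ over all subsamples of size $s$. Its bias is $b_P(x)=\E_P[T(x)]-\mu(x)$.

The infinitesimal jackknife \cite{efron} is $\hV(x)=\sum_{i=1}^n\Cov_*[T,N_i^*]^2$. Here $N_i^*$ indicates whether example $i$ is in the subsample, and $\Cov_*$ is the covariance under subsampling. With $z_\alpha$ the $1-\alpha/2$ normal quantile, the coverage at $x$ is
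\[
\operatorname{cover}_n(P,x)=\PP\Big[\,|\hy(x)-\mu(x)|\le z_\alpha\hV(x)^{1/2}\Big].
\]

\subsection{Main Results}

The three classes and the notion of a regular tree are defined in Section \ref{sec:trees}. Base learners may depend on $n$, $s$, $d$ and $\beta$, but not on $P$. Integrals are over $[0,1]^d$.

\begin{theo}\label{theo:main}
Let $\cC$ be the class of label-blind, honest, or all base learners, and let $a_\cC=d/(2\beta_\cC+d)$ with $\beta_\cC$ as in \eqref{eq:eff}. Let $s=\lfloor n^a\rfloor$ with $0<a<1$.
\begin{enumerate}
\item[(i)] If $a<a_\cC$, then every sequence of base learners in $\cC$ satisfies
\[
\inf_{P\in\cP}\int\operatorname{cover}_n(P,x)\,dx\to0 .
\]
\item[(ii)] If $a>a_\cC$, then there is a sequence of regular trees in $\cC$ such that
\[
\sup_{P\in\cP}\int\big|\operatorname{cover}_n(P,x)-(1-\alpha)\big|\,dx\to0 .
\]
\end{enumerate}
\end{theo}

For honest trees, the threshold is
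\[
a_{\rm honest}=\frac{d\,(2\beta+d)}{4\beta(d+2)+d^2}.
\]
As $\beta\to\infty$ it decreases to $d/(2d+4)$, whereas $a_{\rm all}\to0$. Part (i) makes no assumption about leaf sizes or cell shapes. For fully grown trees, the threshold also determines the attainable accuracy.

\begin{coro}\label{coro:rate}
Let $r_\cC=\beta_\cC/(2\beta_\cC+d)$ and $\eps>0$. Each class contains regular trees whose intervals, for a suitable $a$, are valid in the sense of Theorem \ref{theo:main}(ii) and have expected length $O(n^{-r_\cC+\eps})$. Conversely, if $\cC$ is the label-blind or the honest class, then for every $a\in(0,1)$ and every sequence of fully grown axis-aligned trees in $\cC$,
\[
\inf_{P\in\cP}\int\PP\big[\,|\hy(x)-\mu(x)|\le n^{-r_\cC-\eps}\big]\,dx\to0 .
\]
\end{coro}

The exponent $r_{\rm all}$ is the usual minimax exponent \cite{stone}. As an example, take $d=4$ and $\beta=6$:
\begin{center}
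\begin{tabular}{l|ccc}
 & label-blind & honest & unrestricted\\ \hline
effective smoothness & $2$ & $3$ & $6$\\
critical subsample size & $n^{1/2}$ & $n^{2/5}$ & $n^{1/4}$\\
critical interval length (fully grown) & $n^{-1/4}$ & $n^{-3/10}$ & $n^{-3/8}$
\end{tabular}
\end{center}

\textbf{Remark: Scope.} These are minimax statements, and the unfavorable distributions change with $n$. Our constructions use the value of $\beta$ and the uniformity of the features; they are meant to locate the threshold, and are not proposed as practical algorithms. Theorem \ref{theo:main} makes no claim at $a=a_\cC$.

\subsection{Classes of Trees}\label{sec:trees}

\begin{defi}
A base learner \eqref{eq:base} is \emph{label-blind} if its weights do not depend on $Y_1,\dots,Y_s$. It is \emph{honest} if, for all $x$ and all $P\in\cP$,
\begin{equation}\label{eq:honest}
\E_P[T(x)]=\E_P\Big[\sum_iW_i\,\mu(X_i)\Big].
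\end{equation}
\end{defi}

Condition \eqref{eq:honest} holds whenever $W_i$ and $Y_i$ are independent given $X_i$. Our lower bound therefore covers sample splitting, cross-fitting and leave-one-out schemes alike. The honest trees that we construct are double-sample trees in the sense of \cite{wagerathey}: their splits use no prediction label at all.

\begin{defi}
Consider an axis-aligned tree for which at least $s/2$ examples, chosen independently of the data, serve as \emph{prediction points}. The other examples are \emph{structure points}. The tree is \emph{fully grown} if (C) holds, and \emph{regular} if (A)--(C) hold for constants $\pi,\gamma>0$.
\begin{enumerate}
\item[(A)] Given the data and the splits above a node, each coordinate is used to split that node with probability at least $\pi$.
\item[(B)] Each child receives at least a fraction $\gamma$ of its parent's prediction points.
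\item[(C)] Each leaf contains exactly one prediction point, and predicts its label.
\end{enumerate}
\end{defi}

These are the conditions of \cite{wager}, with (B) counted on the prediction points as in \cite{wagerathey}.

\section{Theoretical Development}

We first bound the bias from below, then build trees that match the bound, and finally pass from bias to coverage. All proofs are in the appendix. Throughout, $\delta=s^{-1/d}$, the constant $\eps>0$ is small in terms of $\beta$ and $d$, and $s$ is large. Constants implied by $\lesssim$ and $O(\cdot)$ never depend on $s$, $n$, $x$ or $P$.

\subsection{Unavoidable Bias}

An honest learner has no way to cancel its bias at a global minimum of $\mu$, because every term in \eqref{eq:honest} errs in the same direction. Minima are rare, of course. But if $\mu$ is made of bumps too faint to detect from $s$ examples, then a similarly faint change to one bump turns a typical test point into a global minimum. We show that the bias is nearly a polynomial of bounded degree in the coefficients of that bump. Since it is large for one choice of coefficients, it must be large for most of them.

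\begin{theo}\label{theo:lower}
For each of the three classes $\cC$, every sequence of base learners in $\cC$, and every $\eps_0>0$,
\[
\inf_{P\in\cP}\vol\big\{x:|b_P(x)|\le s^{-\beta_\cC/d-\eps_0}\big\}\to0\qquad\text{as }s\to\infty .
\]
\end{theo}

\subsection{Tilted Trees}

Our three constructions share one design. Choose $m=\lceil s/2\rceil$ prediction points at random. Let $K=\lfloor(1-\eps)\log_2s\rfloor$, and let $\eta$ be the largest power of two not exceeding $1/\log s$.

\emph{Stage 1: a shifted grid.} Draw $\tau_1,\dots,\tau_d$ independently and uniformly from $[0,\eta)$. Let $\phi_j$ be the piecewise linear map sending $0,\,4\eta,\,1-4\eta,\,1$ to $0,\,4\eta+\tau_j,\,1-4\eta+\tau_j,\,1$. The nodes in this stage are boxes $\prod_j\phi_j(I_j)$ with dyadic intervals $I_j$, and a split bisects one $I_j$. There are $K$ levels, and all nodes on a level use the same coordinate. With probability $d\pi$ this coordinate is drawn uniformly; otherwise it is one that has been used least often. We call the final boxes \emph{cells}. If coordinate $j$ was used $k_j$ times, put $\ell_j=2^{-k_j}$ and $L=\operatorname{diag}(\ell_1,\dots,\ell_d)$.

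\emph{Stage 2: median splits.} A node with $N\ge2$ prediction points draws a coordinate uniformly. Its lower child receives the lowest $\lfloor N/2\rfloor$ or $\lceil N/2\rceil$ points, according to a fair coin. The threshold is the midpoint of the gap between the two groups, except at the first split of each cell. There it is placed one quarter of the way up the gap (sign $+$) or three quarters of the way up (sign $-$), with probabilities $(1\pm\theta)/2$. We call $\theta$ the \emph{tilt} of the cell.

\emph{A safeguard.} Before drawing any coordinates, check that each box $\prod_j\phi_j(I_j)$ with $\prod_j|I_j|\ge2^{-K}$ contains between $0.9$ and $1.1$ times its expected number of prediction points. If this fails, use median splits with midpoint thresholds from the root.

Tilts are always clipped to $[-\bar\theta,\bar\theta]$, where $\bar\theta=s^{-(d+1)\eps}$. They are set to zero unless the center of the cell lies in $[5\eta,1-5\eta]^d$ and the grid is \emph{balanced}, meaning that
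\[
\delta s^{-\eps}\le\ell_j\le\Delta:=2\delta s^{2\eps}\qquad\text{for all }j .
\]

Let $\cX_s=[6\eta,1-6\eta]^d$, whose volume tends to one. Fix $x\in\cX_s$ and a balanced $L$, and ignore the safeguard. The cell of $x$ has sides $\ell_j$ and center $x-L\xi$, where $\xi$ is uniform on $[-\frac12,\frac12]^d$. Independently of $\xi$, it contains $N\sim\operatorname{Bin}(m,2^{-K})$ prediction points with uniform relative positions. Let $J$ be the coordinate of its first split. Let $x+L\zeta^{\pm}$ be the prediction point selected for $x$ under the two signs, with $\zeta^\pm=0$ if $N\le1$. These two points differ exactly on the event $G$ that $N\ge2$ and $x_J$ lies in the middle half of the first gap. The joint law of $(\xi,J,\zeta^+,\zeta^-)$ is known, and does not depend on $x$, $L$ or $P$.

\begin{lemm}\label{lemm:tree}
For a suitable $\pi=\pi(\beta,d,\eps)>0$, every tilted tree is regular with $\gamma=1/4$. The safeguard is triggered with probability $O(s^{-D})$ for every $D$, and the grid is balanced with probability $1-O(s^{-\beta})$. Moreover,
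\begin{equation}\label{eq:moments}
\E[\zeta^++\zeta^-]=0,\qquad \tfrac12\E\big[\one\{J=j\}(\zeta^+-\zeta^-)\big]=\lambda e_j ,
\end{equation}
where $e_j$ is the $j$-th basis vector and $\lambda\gtrsim s^{-2\eps}$. Finally, $\omega:=\PP[G]/2\gtrsim s^{-\eps}$.
\end{lemm}

Suppose that a cell with center $c$ uses the tilt $\theta_J(c)$, for a vector field $\theta$ computed from $L$ and the structure points. The tree is then honest. Given the structure points and a balanced $L$, its bias at $x\in\cX_s$ is
\begin{equation}\label{eq:bias}
A\mu(x)+B(\theta,\mu)(x)+O(s^{-\beta}),
\end{equation}
where the last term accounts for the safeguard, and
\begin{align*}
Af(z)&=\tfrac12\E\big[f(z+L\zeta^+)+f(z+L\zeta^-)\big]-f(z),\\
B(\theta,f)(z)&=\tfrac12\E\big[\theta_J(z-L\xi)\,\{f(z+L\zeta^+)-f(z+L\zeta^-)\}\big].
\end{align*}

We want $B$ to cancel $A$. Given a polynomial $p$ of degree at most $k$, define
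\begin{equation}\label{eq:iter}
u_j=\frac{\partial_jp}{\lambda\ell_j\sum_i(\partial_ip)^2},\quad
R_0=Ap,\quad R_{i+1}=R_i-B(R_iu,p),\quad \Theta[p]=-u\sum_{i=0}^{M-1}R_i ,
\end{equation}
wherever the denominators involved are nonzero. By telescoping, $Ap+B(\Theta[p],p)=R_M$. The next lemma shows that $R_M$ is negligible if the gradient of $p$ is not too small. Set
\[
h=s^{-1/(2\beta+d)},\qquad \kappa=\frac1d-\frac1{2\beta+d},\qquad M=\lceil2\beta/\kappa\rceil,\qquad \rho=s^{11\eps}\delta/h .
\]
For small $\eps$ we have $\rho\le s^{-\kappa/2}=o(\bar\theta)$. Write $[p]_x=\sum_{1\le|\nu|\le k}h^{|\nu|}|\partial^\nu p(x)|$, and call $p$ \emph{$t$-steep at $x$} if $h|\nabla p(x)|>t\,[p]_x$.

\begin{lemm}\label{lemm:steep}
Let $p$ be real and $s^{-2\eps}$-steep at $x$. Let $\tilde p$ be a complex polynomial of degree at most $k$ with $[\tilde p-p]_x\le h|\nabla p(x)|/8$. For $|z-x|_\infty\le\Delta$, the value $\Theta[\tilde p](z)$ is defined and analytic in $\tilde p$, and $|\Theta[\tilde p](z)|\lesssim\rho$. The corresponding residual satisfies $|R_M(x)|\lesssim[p]_x\,s^{-\beta}$.
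\end{lemm}

Our honest tree applies \eqref{eq:iter} to estimated Taylor polynomials of $\mu$. Our label-blind tree has no tilt, and our unrestricted tree correlates the tilt with the noise in the prediction labels.

\begin{theo}\label{theo:upper}
Each class $\cC$ contains a tilted tree with the following property. For every $P\in\cP$, outside a set of test points whose volume tends to zero uniformly in $P$,
\[
|b_P(x)|\lesssim s^{-\beta_\cC/d+C\eps},
\]
where $C$ depends only on $\beta$ and $d$.
\end{theo}

\subsection{From Bias to Coverage}

Let $\iota=s\Var[\E[T(x)\mid Z_1]]$ be the variance of the H\'ajek projection of $T$, and let $\sigma_n^2=\iota s/n$. We need the following uniform version of the incrementality argument of \cite{wager}. It does not use honesty.

\begin{lemm}\label{lemm:clt}
If $s\le n/2$, then $\Var[\hy]\le s/n$ and $\E[\hV]\le s/n$. Along any sequence of base learners, distributions and test points with $s/(n\iota)\to0$,
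\[
(\hy-\E\hy)/\sigma_n\Rightarrow\mathcal N(0,1)\qquad\text{and}\qquad\hV/\sigma_n^2\to_p1 .
\]
\end{lemm}

\begin{lemm}\label{lemm:incr}
(a) Every tilted tree, honest or not, has $\iota\gtrsim s^{-2d\eps}$ for all $P\in\cP$ and $x\in\cX_s$.
(b) If $Y$ is a fair sign independent of $X$, then every honest, fully grown, axis-aligned tree has $\iota\gtrsim(\log s)^{-d}$ at every $x$.
\end{lemm}

Part (b) is the bound of \cite{wager}, which we check under the weaker condition \eqref{eq:honest}. Theorem \ref{theo:main} now follows by comparing the bias $s^{-\beta_\cC/d}$ with the noise scale $\sqrt{s/n}$.

\section{Conclusion}

Since honesty can be obtained by splitting each subsample in half, one might expect it to cost a constant factor. For $\beta>2$ it instead changes the exponent of the smallest usable subsample. The loss arises because an honest tree can correct its bias only along directions that it can learn from its own subsample. It remains open whether the same thresholds are attainable under an unknown feature density, and whether a practical splitting rule can approach them.

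\appendix
\section{Proofs}

We use two standard facts. The first is the Remez inequality of Brudnyi and Ganzburg \cite{brudnyi}. If $f\not\equiv0$ is a real polynomial of degree at most $r\ge1$ on a cube $Q\subset\mathbb R^D$, then
\begin{equation}\label{eq:remez}
\vol\big\{z\in Q:|f(z)|\le t\sup\nolimits_Q|f|\big\}\le 4D\,t^{1/r}\vol Q .
\end{equation}

The second concerns kernel estimates. Fix a smooth, compactly supported kernel $\mathcal K$ with integral one and vanishing moments of orders $1,\dots,k$. From $m'\le s$ examples form $\hmu(z)=(m'h^d)^{-1}\sum_iY_i\,\mathcal K((X_i-z)/h)$. Suppose that $h=o(\eta)$ and that $m'h^d$ is at least a positive power of $s$. Then, for $|\nu|\le k$ and uniformly on $[4\eta,1-4\eta]^d$,
\begin{equation}\label{eq:kernel}
|\partial^\nu(\E\hmu-\mu)|\lesssim h^{\beta-|\nu|},\qquad
|\partial^\nu(\hmu-\E\hmu)|\le h^{-|\nu|}(m'h^d)^{-1/2}\log s ,
\end{equation}
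the second bound holding with probability $1-O(s^{-D})$ for every $D$. The first bound is Taylor's theorem. The second is Bernstein's inequality on a net of polynomial size. The same bounds hold for the estimate $\hmu_2$ of $\mu_2$ that uses $Y_i^2$.

\begin{proof}[Proof of Theorem \ref{theo:lower}]
Fix $r\in(0,1/4)$ and a smooth function $\varphi$ with values in $[0,1]$, compactly supported in $(0,1)^d$ and equal to one on $[r,1-r]^d$. Tile $[0,1]^d$ by cubes $Q$ of side $h$, where $1/h$ is an integer chosen separately for each class below. For $u\in Q$, let $z(u)\in[0,1]^d$ be its rescaled position in $Q$. Take labels in $\{-1,1\}$ with
\[
\mu(u)=c_0h^\beta\varphi(z(u))\,q_Q(z(u)),\qquad u\in Q,
\]
where each $q_Q$ is a polynomial of degree at most two. Let $D$ be the number of coefficients of such a polynomial, and let $|q|$ be their largest absolute value. We can choose $c_0>0$, independently of $h$, so that $\|\mu\|_\beta\le1/2$ whenever all $|q_Q|\le2(D+1)$. All these distributions lie in $\cP$. Constants below may depend on $\varphi$.

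Draw all coefficients independently and uniformly from $[-1,1]$. Fix $x\in Q$ with $z(x)\in[r,1-r]^d$, and condition on the coefficients in the other cubes. Write $\E_q$ and $b(q)$ for the expectation and the bias at $x$ when $q_Q=q$.

\emph{Step 1: polynomial approximation.} The likelihood ratio of $s$ examples with respect to $q=0$ is $\prod_i(1+\psi_q(Z_i))$, where
\[
\psi_q(X,Y)=c_0h^\beta\,Y\,(\varphi q)(z(X))\,\one\{X\in Q\}.
\]
This function is linear in $q$, with $\E_0\psi_q=0$ and $\E_0\psi_q^2\lesssim h^{2\beta+d}$. The part of the product that has degree $j$ in $q$ is a sum of $\binom sj$ orthogonal terms. Since $|T|\le1$, the part of $\E_q[T(x)]$ that has degree $j$ is bounded in absolute value by
\begin{equation}\label{eq:degree}
(Csh^{2\beta+d})^{j/2},\qquad\text{uniformly over }|q|\le2(D+1).
\end{equation}

\emph{Step 2: one value of $q$ gives a large bias.} Suppose that $T$ is honest and $h\ge\delta$. Take
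\[
q^*(z)=(D+1)\big(|z-z(x)|^2/d-1\big),
\]
so that $|q^*|\le2(D+1)$ and $\mu(x)=-(D+1)c_0h^\beta$. On the unit cube $q^*\le0$, and hence $\varphi q^*\ge q^*$. Outside $Q$ we have $|\mu|\le Dc_0h^\beta$. Therefore
\[
\mu(u)-\mu(x)\ge c_0h^\beta\min\{1,\,|u-x|^2/(dh^2)\}\qquad\text{for all }u\in[0,1]^d .
\]
Because $W_i\le1$, the expected total weight of the examples with $|X_i-x|_\infty\le\delta/4$ is at most $s(\delta/2)^d\le1/2$. So \eqref{eq:honest} gives
\begin{equation}\label{eq:large}
b(q^*)\gtrsim\delta^2h^{\beta-2}.
\end{equation}

\emph{Step 3: most values of $q$ give a large bias.} For honest learners take $1/h=\lceil s^{1/(2\beta+d)+\eps}\rceil$. Then $h\ge\delta$ and $(sh^{2\beta+d})^{1/2}\le s^{-\eps}$. By \eqref{eq:degree},
\[
b(q)=f(q)+O(s^{-\beta-1})\qquad\text{on }|q|\le2(D+1),
\]
for a polynomial $f$ of degree at most $\lceil(\beta+1)/\eps\rceil$. Note that $\delta^2h^{\beta-2}\ge\delta^\beta\ge s^{-\beta}$. By \eqref{eq:large} and the equivalence of norms on polynomials of bounded degree, $\sup_{|q|\le1}|f|\gtrsim\delta^2h^{\beta-2}$. Now \eqref{eq:remez} shows that $|b(q)|\ge\delta^2h^{\beta-2}/\log s$ with probability $1-o(1)$.

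For label-blind learners take $h=1$. These learners are honest, and $b(q)$ is exactly linear in $q$. So \eqref{eq:large} and \eqref{eq:remez} give $|b(q)|\ge\delta^2/\log s$ with probability $1-o(1)$.

For unrestricted learners take $1/h=\lceil s^{1/d+\eps}\rceil$. By \eqref{eq:degree},
\[
b(q)=\E_0[T(x)]-c_0h^\beta q(z(x))+O(h^\beta s^{-d\eps/2}).
\]
The constant coefficient of $q$ is uniform, so $|b(q)|\ge h^\beta/\log s$ with probability $1-o(1)$.

In each case the lower bound exceeds $s^{-\beta_\cC/d-\eps_0}$ if $\eps$ is small enough. The $o(1)$ terms are uniform in $x$ and in the other coefficients. By Fubini's theorem, some choice of coefficients makes the bound hold on a set of volume at least $(1-2r)^d-o(1)$. Since $r$ is arbitrary, the result follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemm:tree}]
The safeguard examines at most $(K+1)^d2^K$ boxes, each with expected count $\gtrsim s^\eps$. Chernoff's bound gives the stated probability. The slopes of $\phi_j$ lie in $[3/4,5/4]$, so each child in Stage 1 has at least $3/8$ of its parent's volume. If the check succeeds, each child has at least a fraction $\frac38\cdot\frac{0.9}{1.1}>\frac14$ of its parent's prediction points, and each cell has $2\le N\lesssim s^\eps$. Median splits give each child at least a third. This proves (B) and (C). Property (A) holds because the check does not involve the draws of the coordinates.

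For balance, let $H_t=\sum_j(\max_ik_i-k_j)$ after $t$ levels. Any step increases $H_t$ by at most $d-1$. Using a least-used coordinate decreases it by one, unless it is zero. Take $\Lambda=2^{\beta/\eps}\ge4$ and $d\pi=\Lambda^{-d}$. Then
\[
\E\Lambda^{H_{t+1}}\le(\Lambda^{-1}+d\pi\Lambda^{d-1})\,\E\Lambda^{H_t}+\Lambda^{d-1}\le\tfrac12\E\Lambda^{H_t}+\Lambda^{d-1}.
\]
Hence $\E\Lambda^{H_K}\le2\Lambda^{d-1}$, and $\PP[2^{H_K}>s^\eps]\lesssim s^{-\beta}$. When $2^{H_K}\le s^\eps$, the sides $\ell_j$ are within a factor $s^\eps$ of one another. Their product lies in $[s^{\eps-1},2s^{\eps-1}]$, so the grid is balanced.

Reflecting the cell in all coordinates shows that $(\zeta^+,\zeta^-)$ and $(-\zeta^-,-\zeta^+)$ have the same law. On $\{J=j\}$, reflecting a coordinate $i\ne j$ negates the $i$-th components of $\zeta^\pm$. Together with the symmetry among coordinates, this gives \eqref{eq:moments}. Given $N\ge2$, the relative length $g$ of the first gap is $\operatorname{Beta}(1,N)$. Given $g$, the event $G$ has probability $g/2$, and on it $\zeta_J^+-\zeta_J^-\ge g$. Thus
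\[
\lambda\ge\E\left[\frac{\one\{N\ge2\}}{2d(N+1)(N+2)}\right]\gtrsim s^{-2\eps},\qquad
\omega=\E\left[\frac{\one\{N\ge2\}}{4(N+1)}\right]\gtrsim s^{-\eps}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemm:steep}]
Put $\Omega=[p]_x$ and $g=|\nabla p(x)|$, so that $s^{-2\eps}\Omega<hg\le\Omega$ and $[\tilde p]_x\le2\Omega$. Let $\mathcal D(r)$ be the complex polydisc of radius $r$ about $x$. On $\mathcal D(h)$ we have $|\nabla\tilde p|\lesssim\Omega/h$ and $|\nabla^2\tilde p|\lesssim\Omega/h^2$.

Let $t=c_1hs^{-2\eps}$ for a small constant $c_1$, and note that $\Delta=o(t)$. On $\mathcal D(t)$, the gradient of $\tilde p$ is within $g/4$ of the real vector $\nabla p(x)$, so $|\sum_i(\partial_i\tilde p)^2|\ge7g^2/16$. The functions $u$ and $R_0$ built from $\tilde p$ are therefore analytic there, jointly in $z$ and $\tilde p$. They satisfy
\[
|u|\lesssim\frac{1}{\lambda g\min_j\ell_j}\lesssim\frac{s^{5\eps}h}{\delta\Omega},\qquad |R_0|\lesssim\frac{\Delta^2\Omega}{h^2},
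\]
where the second bound uses the first identity in \eqref{eq:moments}.

Let $r_i=t(1-i/(2M))$, and suppose that $R_i$ is analytic on $\mathcal D(r_i)$. Since $\sum_j\lambda\ell_ju_j\partial_j\tilde p=1$, the second identity in \eqref{eq:moments} gives
\[
R_i(z)=\tfrac12\E\big[(R_iu_J)(z)\;\nabla\tilde p(z)\cdot L(\zeta^+-\zeta^-)\big].
\]
Compare this with $B(R_iu,\tilde p)(z)$ for $z\in\mathcal D(r_{i+1})$. By Cauchy's estimate, moving the argument of $R_iu$ from $z$ to $z-L\xi$ changes it by $O(\Delta/t)\sup_{\mathcal D(r_i)}|R_iu|$. The difference $\tilde p(z+L\zeta^+)-\tilde p(z+L\zeta^-)$ is $O(\Delta\Omega/h)$, and is within $O(\Delta^2\Omega/h^2)$ of its linearization. Hence $R_{i+1}$ is analytic on $\mathcal D(r_{i+1})$, and
\[
\sup_{\mathcal D(r_{i+1})}|R_{i+1}|\lesssim\frac{\Delta^2\Omega}{ht}\sup_{\mathcal D(r_i)}|R_iu|\lesssim\rho\sup_{\mathcal D(r_i)}|R_i| .
\]
As $\rho\to0$, on $\mathcal D(t/2)$ we obtain $|\Theta[\tilde p]|\lesssim s^{9\eps}\delta/h\le\rho$ and $|R_M|\lesssim\Omega\rho^M\le\Omega s^{-\beta}$.
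\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:upper}]
Take $x\in\cX_s$. Events of probability $O(s^{-\beta})$ contribute $O(s^{-\beta})$ to the bias, which is within all the claimed bounds. So we may condition on a balanced $L$. Let $p_x$ be the Taylor polynomial of $\mu$ of degree $k$ at $x$.

\medskip\noindent\emph{Label-blind trees.} Take $\theta=0$. By \eqref{eq:moments} and \eqref{eq:bias}, the bias is $O(\Delta^2)$.

\medskip\noindent\emph{Honest trees.} Compute $\hmu$ from all structure points, with bandwidth $h=s^{-1/(2\beta+d)}$. Let $\hat p_c$ be its Taylor polynomial of degree $k$ at $c$. Set
\[
\theta(c)=\Theta[\hat p_c](c)\quad\text{if $\hat p_c$ is $s^{-2\eps}$-steep at $c$},\qquad\theta(c)=0\quad\text{otherwise}.
\]
By Lemma \ref{lemm:steep}, $|\theta|\lesssim\rho=o(\bar\theta)$, so no clipping occurs.

If $|x-x'|_\infty\le h$, then the seminorms $[\cdot]_x$ and $[\cdot]_{x'}$ are equivalent up to constants, and $[p_x-p_{x'}]_x\lesssim h^\beta$. We may assume that \eqref{eq:kernel} holds, so that
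\begin{equation}\label{eq:pilot}
[\hat p_c-p_x]_x\lesssim h^\beta\log s\qquad\text{whenever }|c-x|_\infty\le\Delta .
\end{equation}
Replacing $\mu$ by $p_x$ in \eqref{eq:bias} costs $O(\Delta^\beta)=O(\Delta^2h^{\beta-2})$. Since $\delta^2h^{\beta-2}=s^{-\beta_{\rm honest}/d}$, it suffices to show that, outside a small set,
\begin{equation}\label{eq:goal}
|Ap_x(x)+B(\theta,p_x)(x)|\lesssim s^{15\eps}\delta^2h^{\beta-2}.
\end{equation}
Write $\Omega(x)=[p_x]_x$, which is $O(1)$. There are three cases.

\emph{Case 1: $\Omega(x)\le s^{2\eps}h^\beta$.} Here $|Ap_x(x)|\lesssim\Delta^2\Omega(x)/h^2$ and $|B(\theta,p_x)(x)|\lesssim\rho\Delta\Omega(x)/h$. Each term satisfies \eqref{eq:goal}.

\emph{Case 2: $\Omega(x)>s^{2\eps}h^\beta$, and $p_x$ is $s^{-\eps}$-steep at $x$.} Let $g=|\nabla\mu(x)|$ and $|c-x|_\infty\le\Delta$. The right side of \eqref{eq:pilot} is $o(hg)$, and $|\nabla p_x(c)-\nabla p_x(x)|\lesssim\Delta\Omega(x)/h^2=o(g)$. So $|\nabla\hat p_c(c)|\ge g/2$ and $[\hat p_c]_c\lesssim\Omega(x)$. It follows that $\hat p_c$ is $s^{-2\eps}$-steep at $c$.

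By Lemma \ref{lemm:steep} and \eqref{eq:pilot}, the map $w\mapsto\Theta[p_x+w(\hat p_c-p_x)](c)$ is analytic and $O(\rho)$ on a complex disc about zero of radius
\[
w_0\gtrsim s^{-\eps}\Omega(x)/(h^\beta\log s)\to\infty .
\]
Its value at $w=1$ is $\theta(c)$. The Schwarz lemma gives $|\theta(c)-\Theta[p_x](c)|\lesssim\rho/w_0$. The left side of \eqref{eq:goal} is therefore
\[
\big|R_M(x)+B(\theta-\Theta[p_x],p_x)(x)\big|\lesssim s^{-\beta}+\frac{\rho}{w_0}\cdot\frac{\Delta\Omega(x)}{h}\lesssim s^{14\eps}(\log s)\,\delta^2h^{\beta-2}.
\]

\emph{Case 3: neither of the above.} Let $E$ be the set of these points; it depends only on $\mu$. Cover $\cX_s$ by $O(h^{-d})$ cubes of side $h$, and consider a cube containing some $x_0\in E$. Every $x\in E$ in this cube has $\Omega(x)\lesssim\Omega(x_0)$, and so
\[
h|\nabla p_{x_0}(x)|\le h|\nabla p_x(x)|+O(h^\beta)\lesssim s^{-\eps}\Omega(x_0).
\]
On the other hand, some component $h\,\partial_jp_{x_0}$ has supremum $\gtrsim\Omega(x_0)$ on the cube. By \eqref{eq:remez}, $E$ occupies a fraction $O(s^{-\eps/k})$ of the cube. Thus $\vol E\lesssim s^{-\eps/k}$.

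\medskip\noindent\emph{Unrestricted trees.} Now define the bandwidth $h$ by $sh^d=s^{(2d+8)\eps}$, so that $\Delta\le h$. We show that the bias is $O(h^\beta)$ throughout $\cX_s$. Let $r_0=\lceil\beta\log_2s\rceil$, and divide the structure points at random into $2r_0+2$ folds of nearly equal size. For small $\eps$, \eqref{eq:kernel} shows that the kernel estimates from all folds have uniform error $O(e)$, where $e=s^{-(d+4)\eps}\log^2s$. The exceptional probability is $O(s^{-D})$ for every $D$.

Use two folds to form estimates $\hmu_0$ and $\hmu_0'$ of $\mu$, clipped to $[-2,2]$. From each remaining pair of folds form $\hat w_l=1-\hmu_2+\hmu\,\hmu'$, where $\hmu_2$ and $\hmu$ use one fold and $\hmu'$ uses the other. Clip $\hat w_l$ to $[-3/4,3/4]$. The unclipped estimates are bounded by a power of $s$, and clipping occurs only on the exceptional event, so it changes their means negligibly. Thus $\E\hat w_l=1-v+O(h^\beta)$, where $0\le1-v\le1/2$. Define
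\[
\hat\psi(z,y)=\big(y-\hmu_0'(z)\big)\sum_{r=0}^{r_0}\prod_{l=1}^r\hat w_l(z).
\]
Then $|\hat\psi|\le12$ for $|y|\le1$. By independence of the folds and the geometric series,
\begin{equation}\label{eq:score}
\E\hat\psi(z,y)=\frac{y-\mu(z)}{v(z)}+O(h^\beta).
\end{equation}

Let $Sf(z)=\E[f(z-L\xi)\mid G]$. For a cell with center $c$, use the tilt
\[
\theta=\hat\Gamma(c)\sum_{i\in\mathcal U}\hat\psi(X_i,Y_i),\qquad\text{where}\quad
\hat\Gamma=-\frac1\omega\sum_{j=0}^k(I-S)^jA\hmu_0
\]
and $\mathcal U$ is the set of prediction points in the upper child of the cell's first split. Outside the exceptional event, $|A\hmu_0|\lesssim\Delta^2+e\lesssim e$. If also the safeguard is not triggered, then $|\theta|\lesssim s^{2\eps}e=o(\bar\theta)$. The unclipped tilt is always $O(s^2)$. So we may ignore both the clipping of $\theta$ and the safeguard when computing the bias.

Let $Y^\pm$ be the labels selected for $x$ under the two signs. Up to $O(s^{-\beta})$, the bias is
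\[
A\mu(x)+\tfrac12\E\big[\one_G\,\theta\,(Y^+-Y^-)\big].
\]
On $G$, the label $Y^+$ belongs to $\mathcal U$ and $Y^-$ does not. Given the features and all auxiliary randomness other than the signs, we therefore have on $G$ that
\[
\E\Big[(Y^+-Y^-)\sum_{i\in\mathcal U}\frac{Y_i-\mu(X_i)}{v(X_i)}\Big]=1 .
\]
The functions $\hat\Gamma$ and $\hat\psi$ are independent of each other and of the prediction points. Put $\Gamma=\E\hat\Gamma$. Since $\sup|\Gamma|\cdot\E N\lesssim s^{2\eps}e\le1$, \eqref{eq:score} shows that the bias is $A\mu(x)+\omega S\Gamma(x)+O(h^\beta)$. By telescoping,
\[
\omega S\Gamma=-\big(I-(I-S)^{k+1}\big)A\,\E\hmu_0 .
\]
Within distance $O(\Delta)$ of $x$, both $\mu$ and $\E\hmu_0$ equal $p_x+O(h^\beta)$. The operators $A$ and $I-S$ have norm at most two on bounded functions, and only use values within distance $\Delta$. Finally, $Ap_x$ is a polynomial of degree at most $k$ and $I-S$ lowers degrees, so $(I-S)^{k+1}Ap_x=0$. Hence $\omega S\Gamma(x)=-A\mu(x)+O(h^\beta)$, as required.
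\end{proof}

\begin{proof}[Proof of Lemma \ref{lemm:clt}]
The ANOVA decomposition \cite{efronstein} gives $\hy-\E\hy=\sum_{r=1}^sU_r$, with orthogonal terms satisfying
\[
\Var[U_r]=v_r\binom sr\Big/\binom nr\le(s/n)^rv_r,\qquad\sum_rv_r=\Var[T]\le1,\qquad v_1=\iota .
\]
Thus $\Var[\hy]\le s/n$, and the terms with $r\ge2$ have total variance at most $(s/n)^2$. If $s/(n\iota)\to0$, then $s/n=o(\sigma_n)$. Also $U_1=(s/n)\sum_ig_i$, where $g_i=\E[T\mid Z_i]-\E T$ is bounded by two. The Lindeberg theorem gives the normal limit.

Let the superscript $(-i)$ denote a statistic computed without example $i$. Conditioning on $N_i^*$ gives $\Cov_*[T,N_i^*]=(1-s/n)(\hy-\hy^{(-i)})$. Since $U_r$ is the average of the $U_r^{(-i)}$,
\[
\E\big(U_r-U_r^{(-i)}\big)^2=\Var[U_r^{(-i)}]-\Var[U_r]=\frac{r}{n-r}\Var[U_r].
\]
Order $r$ therefore contributes at most $r(s/n)^rv_r$ to $\E\hV$. For $s\le n/2$, these contributions sum to at most $s/n$, and those with $r\ge2$ sum to at most $2(s/n)^2=o(\sigma_n^2)$. For the first order,
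\[
\sum_i\big(U_1-U_1^{(-i)}\big)^2=\frac{s^2}{(n-1)^2}\sum_i(g_i-\bar g)^2=\sigma_n^2(1+o_p(1)),
\]
because $\sum_ig_i^2$ has relative variance at most $4s/(n\iota)$. The triangle inequality in $\mathbb R^n$ completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lemm:incr}]
For any additive statistic $F=\sum_{i\le s}f(Z_i)$, the Cauchy--Schwarz inequality gives $\Cov[T,F]^2\le\iota\Var[F]$.

(a) Take $F=\sum_i(Y_i-\mu(X_i))\one\{|X_i-x|_\infty\le\Delta\}$, so that $\Var[F]\lesssim s^{2d\eps}$. The untilted tree $T^0$ is label-blind, and with probability $1-o(1)$ it selects a point within $\Delta$ of $x$. Hence
\[
\Cov[T^0,F]=\E\sum_iW_i^0\,v(X_i)\one\{|X_i-x|_\infty\le\Delta\}\ge\tfrac12-o(1).
\]
After averaging over the auxiliary randomness, $|T-T^0|\le\bar\theta$. So $|\Cov[T-T^0,F]|\lesssim s^{-\eps}$, and the claim follows.

(b) For smooth $f$ and small $t$, labels in $\{-1,1\}$ with mean $tf$ give a distribution in $\cP$. Differentiating \eqref{eq:honest} at $t=0$ yields
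\[
\Cov\Big[T,\sum_if(X_i)Y_i\Big]=\E\sum_iW_if(X_i).
\]
Both sides are continuous in $f\in L^1$. We may thus take $f$ to be the indicator of
\[
\mathcal H=\Big\{u\in[0,1]^d:\prod_j|u_j-x_j|\le4\log(s)/s\Big\},
\]
which has volume $O(\log^d(s)/s)$. As in \cite{linjeon}, the box spanned by $x$ and the selected point contains no other prediction point. The selected point therefore lies outside $\mathcal H$ with probability at most $s(1-4\log(s)/s)^{s/2-1}\to0$. So the covariance tends to one, while the additive statistic has variance $O(\log^ds)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:main}]
The condition $a<a_\cC$ is equivalent to $a\beta_\cC/d<(1-a)/2$. In this case Theorem \ref{theo:lower} gives distributions for which $|b_P(x)|/\sqrt{s/n}\to\infty$, uniformly outside a set of volume $o(1)$. By Lemma \ref{lemm:clt}, both $\hy-\E\hy$ and $\hV^{1/2}$ have second moment at most $s/n$. Markov's inequality proves (i).

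If $a>a_\cC$, use the trees of Theorem \ref{theo:upper}. For small $\eps$, Lemma \ref{lemm:incr}(a) gives $s/(n\iota)\to0$ and $b_P(x)/\sigma_n\to0$, uniformly over $P$ and over $x$ outside the exceptional set. Lemma \ref{lemm:clt} applies along every sequence of such pairs $(P,x)$. The coverage therefore tends to $1-\alpha$ uniformly over them, which proves (ii).
\end{proof}

\begin{proof}[Proof of Corollary \ref{coro:rate}]
Note that $r_\cC=(1-a_\cC)/2=a_\cC\beta_\cC/d$. The first claim follows from $\E\hV\le s/n$, on taking $a$ slightly above $a_\cC$. For the converse, suppose first that $a<a_\cC$. Theorem \ref{theo:lower} gives a bias of larger order than both $n^{-r_\cC}$ and $\sqrt{s/n}$ outside a set of volume $o(1)$, and Chebyshev's inequality applies. If $a\ge a_\cC$, let the labels be independent fair signs. By Lemmas \ref{lemm:clt} and \ref{lemm:incr}(b), $\hy(x)$ is then asymptotically normal at every $x$, with $\sigma_n\gtrsim n^{-r_\cC}(\log n)^{-d/2}$. The probability that it lies in a given interval of length $2n^{-r_\cC-\eps}$ tends to zero, and bounded convergence completes the proof.
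\end{proof}

\end{document}
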